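# Global Maximum Likelihood for Time Series with Latent Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to fit a linear stochastic system to $p$ observed time series when $r$ further series are latent. The likelihood is not concave, and standard methods such as EM guarantee only a stationary point. We give a deterministic polynomial-time algorithm that, for every data set, comes within an additive $\varepsilon$ of the global optimum of the Whittle likelihood over all systems with $r$ latent series. It returns a stable system with $O(r\log^2(p\kappa r/\varepsilon))$ latent series, where $\kappa$ is the ratio of the energy of the data to an arbitrarily small ridge. No model for the data, stability margin, incoherence or observability is assumed. The proof rests on a sharp inequality: $n$ additional latent series improve a fit by at most $n$ times the best improvement from one, up to a logarithmic factor. As an application, we recover the Granger dependence graph in the presence of any number of latent series.

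## 1 Introduction

Noise-driven linear systems are a standard description of multivariate time series in economics, neuroscience and control. Usually only part of the state is recorded. The unrecorded series couple the recorded ones and give them memory. In principle, questions about dependence are then settled by comparing maximized likelihoods: whether one series helps to predict another, how many latent series are present, and which of two proposed graphs fits better.

The obstacle is the maximization. Suppose, for example, that some recorded neurons are driven by hidden rhythms of unknown frequencies. Each way of assigning latent series to peaks of the periodogram can produce its own local optimum, and a local method cannot tell how far it is from the best one.

Jalali and Sanghavi [1] name this weakness of EM and go around it. They observe that latent series add a low-rank matrix to the one-step regression, and they separate it from a sparse matrix by convex programming. This gives an estimate of the graph under stability and incoherence assumptions. It does not model the latent dynamics, and it leaves the likelihood problem open.

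We show that the likelihood problem becomes tractable once the fitted system may have polylogarithmically more latent series than its competitor. The algorithm adds latent series one at a time, searching globally each time. Its gap to the global optimum decreases geometrically, whatever the data.

Section 2 reviews earlier work. Section 3 gives the setting and the algorithm, Section 4 the results, and Section 5 the main proof. The lemmas are proved in the appendices. We report no experiments.

## 2 Related Work

**Convex Relaxations for Latent Factors:** Bento, Ibrahimi and Montanari [2] recover the graph of a fully observed system with the LASSO. Sparse plus low-rank programs handle latent variables for independent samples [3] and for time series [1, 4]. They can work with few samples, but they reduce the latent series to one static matrix. We optimize over the latent dynamics themselves.

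**Likelihood Methods:** EM [5] and prediction error methods [6] are local. Known global results concern the limiting loss of a correctly specified model [7], impose conditions on the true roots [8], or treat autoregressions on a finite window [9]. We know of no earlier polynomial-time method that matches the global optimum on arbitrary data with a model of nearly the same order.

**Learning Linear Dynamical Systems:** Moment methods recover parameters under observability and controllability [10]. Regression on a window [11] or on fixed spectral filters [12, 13] gives good predictions when the memory is short or the modes are real. Rashidinejad, Jiao and Russell [13] show that no small fixed family of filters covers complex modes. Our filters are chosen from the data. Sharan et al. [14] show that a short window predicts well on average, and our Lemma 3 is an analogue that holds for every data set and preserves the order of the predictor.

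**Rational Approximation and Greedy Selection:** Prediction from filters with prescribed poles is classical [15, 16]. Lemma 2 is a form of the Schur–Nevanlinna recursion used there, derived through displacement structure [17]. Greedy pole selection in the unweighted Hardy space is the adaptive Fourier decomposition of Qian and Wang [18]. Lemma 4 is a matrix relative of Pekarskii's inequalities [19]. Passing from an inequality like Theorem 2 to geometric convergence is the submodularity ratio argument of Das and Kempe [20]. They bound that ratio by restricted eigenvalues, which degenerate for our filters. Our main work is to bound it under an arbitrary matrix weight, losing only the logarithm of its condition number.

**Granger Causality:** We use the graph of Granger [21] and a monotone transform of Geweke's edge strength [22]. Barnett and Seth [23] compute these from a given state-space model.

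## 3 Problem Setting and Main Idea

The observed series $x(t)\in\mathbb R^p$ and the latent series $u(t)\in\mathbb R^r$ follow

$$\begin{bmatrix}x(t+1)\\u(t+1)\end{bmatrix}=\underbrace{\begin{bmatrix}A&B\\C&D\end{bmatrix}}_{\mathcal A}\begin{bmatrix}x(t)\\u(t)\end{bmatrix}+w(t),\tag{1}$$

where the $w(t)$ are i.i.d. centered Gaussian vectors with any covariance. We write $z$ for the lag variable and $\int$ for the average over the unit circle. A matrix is *stable* if its spectral radius is below one. The symbol $\lesssim$ hides absolute constants.

Let $\mathcal M_r$ be the set of real systems $\theta$ of the form (1) with at most $r$ latent series, with $\mathcal A$ stable, and such that the spectral density $S_\theta(z)$ of $x$ is positive definite on the circle. This class contains the discrete-time systems of [1].

Given any vectors $x(1),\dots,x(T)\in\mathbb R^p$ and a ridge $\alpha>0$, put $\mathcal X(z)=\sum_t x(t)z^t$ and

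$$S=\frac1T\mathcal X\mathcal X^*+\alpha I,\qquad \mathcal L(\theta)=\int\Big[\log\det S_\theta+\operatorname{tr}\big(S_\theta^{-1}S\big)\Big].\tag{2}$$

For $\alpha=0$, the quantity $-T\mathcal L/2$ is Whittle's form of the Gaussian log-likelihood [24], up to an additive constant.

**Task:** Find a small system whose loss is at most $\mathcal L_r^*+\varepsilon$, where $\mathcal L_r^*=\inf_{\theta\in\mathcal M_r}\mathcal L(\theta)$.

The analysis uses only one property of $S$.

**(A1) Finite Dynamic Range:** $S$ is Hermitian and real-analytic on the circle, and $\alpha I\preceq S\preceq\kappa\alpha I$ for some $\kappa\ge2$. $\blacksquare$

Every data set satisfies (A1) with $\kappa=2+\alpha^{-1}\sum_t|x(t)|^2$.

### 3.1 Main Idea

For matrix functions with $p$ columns, let $\langle f,g\rangle=\int fSg^*$. On rows this is an inner product. We write $\operatorname{Gram}(f\mid V)$ for the Gram matrix of the rows of $f$ after subtracting their projections on a subspace $V$.

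A *bank of order $n$* is the span of the rows of

$$X(z)=z(I-zF)^{-1}G,\qquad F\in\mathbb C^{n\times n}\text{ stable},\quad G\in\mathbb C^{n\times p}.$$

It represents the states of the filter $\xi(t+1)=F\xi(t)+Gx(t)$. A bank is invariant under $f\mapsto f/z-f'(0)$, and we call the eigenvalues of this map its *modes*. A sum of banks is a bank, and the orders add.

Let $E_V$ be the constant function $I$ minus its rowwise projection on the bank $V$. This is the error filter of the least squares predictor. Put

$$\Sigma_V=\langle E_V,E_V\rangle,\qquad\Phi(V)=\log\det\Sigma_V.$$

Let $V_0$ be the span of the rows of $zI$, which corresponds to the one-step regression with no latent series.

**Lemma 1.** *Let $S$ be given by (2).*

*(a) $\mathcal L_r^*\ge p+\inf_W\Phi(V_0+W)$, where $W$ ranges over banks of order $r$.*

*(b) If $W$ has order $k$ and is closed under conjugation of coefficients, then least squares on $V_0+W$ yields $\theta\in\mathcal M_k$ with $\mathcal L(\theta)=p+\Phi(V_0+W)$.*

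All of the difficulty therefore lies in choosing the bank. Call $\Phi(V)-\Phi(V+W)$ the *gain* of $W$ over $V$, and let $\Gamma_n(V)$ be its supremum over banks $W$ of order $n$. We always have $\alpha I\preceq\Sigma_V\preceq\kappa\alpha I$, and $\Sigma_V-\Sigma_{V+W}$ has rank at most $n$. Hence

$$\Gamma_n(V)\le n\log\kappa.\tag{3}$$

Finding $\Gamma_n$ is a nonconvex problem in many variables. Finding $\Gamma_1$ takes only a search over one complex number and an eigenvalue computation. We show that $\Gamma_1$ controls $\Gamma_n$.

### 3.2 Algorithm

Fix a mesh $\gamma$ and start from $V_0$. In round $j=0,1,\dots$:

1. Choose a $\gamma$-net of the open unit disc that has $O(\gamma^{-2})$ points and contains no mode of $V_j$.
2. Among the filters $zv/(1-\lambda z)$, with $\lambda$ in the net and $v\in\mathbb C^{1\times p}$, find one of largest gain over $V_j$.
3. Add this filter and its conjugate to $V_j$, obtaining $V_{j+1}$.

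Let $\theta_j\in\mathcal M_{2j}$ be the system that Lemma 1(b) associates with $V_j$.

## 4 Main Results

**Theorem 1.** *There is an absolute constant $K_1$ with the following property. Take any data set, any $\alpha>0$, $r\ge1$ and $0<\varepsilon\le1/2$. Put $\Lambda=\log(p\kappa r/\varepsilon)$, and run the algorithm with $\gamma=\varepsilon/(K_1r\Lambda)$ for $k=\lceil K_1r\Lambda^2\rceil$ rounds.*

**(a) Global Optimality:** *The output $\theta_k$ is a stable system with at most $2k$ latent series, and*
$$\mathcal L(\theta_k)\le\inf_{\theta\in\mathcal M_r}\mathcal L(\theta)+\varepsilon.$$

**(b) Geometric Convergence:** *For every $j$,*
$$\mathcal L(\theta_j)-\mathcal L_r^*\le\max\Big\{\varepsilon,\;e^{-j/(K_1r\Lambda)}\big(\mathcal L(\theta_0)-\mathcal L_r^*\big)\Big\}.$$

**(c) Running Time:** *The number of arithmetic operations and $p\times p$ Hermitian eigenvalue problems is polynomial in $p,T,r,1/\varepsilon$ and $\log\kappa$.*

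The theorem follows from an inequality that holds at every bank.

**Theorem 2.** *There is an absolute constant $K$ with the following property. Assume (A1), let $V$ be a bank, and let $0<\gamma\le1/2$. Take a $\gamma$-net of the open unit disc that avoids the modes of $V$. Let $g$ be the largest gain over $V$ of a first-order filter with mode in the net. Then, for every $n$,*
$$\Gamma_n(V)\le K\,n\,\max(g,\gamma)\,\log(p\kappa/\gamma).$$

**Remark 1:** The ridge changes the loss of $\theta$ by $\alpha\int\operatorname{tr}S_\theta^{-1}\ge0$. With $\alpha=\varepsilon\sigma^2/p$, the output is therefore within $2\varepsilon$, in the unregularized loss, of every $\theta\in\mathcal M_r$ with $S_\theta\succeq\sigma^2I$. The floor $\sigma$ enters only through its logarithm. The systems of [1] with step $\eta$ all satisfy $S_\theta\succeq\eta I/4$.

**Remark 2:** It matters that the error is additive and that the order grows only polylogarithmically in $1/\varepsilon$. Likelihoods are compared at the scale $\varepsilon\approx1/T$. With $\varepsilon=T^{-2}$, the likelihood itself is at least $1-1/T$ times the global maximum. A constant-factor bound on the divergence between $S$ and $S_\theta$ would not give this. The periodogram has rank one, so for $p\ge2$ that divergence tends to infinity for every fixed model as $\alpha\to0$.

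**Remark 3:** Theorem 2 certifies fits found by any method. For each bank $V\supseteq V_0$, one pass over the net gives
$$\mathcal L_r^*\ge p+\Phi(V)-Kr\max(g,\gamma)\log(p\kappa/\gamma).$$
Also, for $r\ge2$, stopping after $\lfloor r/2\rfloor$ rounds gives a system in $\mathcal M_r$ itself. Up to $\varepsilon$, it achieves an $\Omega(1/\Lambda)$ fraction of the best possible improvement over $\theta_0$.

We next apply these results to the dependence graph. Let $e(t)$ be the innovation of a stationary process $x$, and let $e^{(j)}(t)$ be the innovation of $x$ with coordinate $j$ deleted. For $i\ne j$, the strength of the edge $j\to i$ is
$$g_{ij}=1-\operatorname{Var}(e_i)\big/\operatorname{Var}\big(e_i^{(j)}\big).$$
It vanishes exactly when $x_j$ does not Granger-cause $x_i$.

**Theorem 3.** *There is an absolute constant $K_2$ with the following property. Let $x$ be the stationary output of some $\theta\in\mathcal M_r$ with $\kappa_0^{-1}I\preceq S_\theta\preceq\kappa_0I$, where the bounds $r$ and $\kappa_0$ are known. For $0<\delta<1/2$ put*
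$$\epsilon_T=K_2\,p(p+r)\log^4(\kappa_0T/\delta)\big/T.$$
*If $T\ge2$ and $\epsilon_T\le1$, a polynomial-time estimator based on $x(1),\dots,x(T)$ satisfies*
$$\max_{i\ne j}\big|\hat g_{ij}^{1/2}-g_{ij}^{1/2}\big|\le\epsilon_T^{1/2}$$
*with probability at least $1-\delta$. Thresholding at $\epsilon_T$ then recovers the graph if every edge has strength above $4\epsilon_T$.*

Here $r$ may exceed $p$. For the systems of [1], $\kappa_0$ is polynomial in the inverse stability margin, so the margin enters the sample size only polylogarithmically.

**Remark 4:** These results have limits. Theorem 1 concerns Whittle's likelihood, uses more than $r$ latent series, and does not impose sparsity on $A$. Theorem 3 needs $T>p$, and it concerns the Granger graph, which includes influence carried by latent series. Isolating the support of $A$ requires identifiability assumptions such as those of [1].

**Illustrative Example:** Theorem 2 is sharp up to its constant. Take $p=1$, $V=\{0\}$ and the seasonal spectrum
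$$S=\frac{1-\beta^2}{|1-\beta z^n|^2},\qquad n\ge2,\quad 0<\beta<1,\quad\kappa=\Big(\frac{1+\beta}{1-\beta}\Big)^2.$$
Appendix B shows that no first-order filter gains more than $1/(n-1)$, while $\Gamma_n(V)\ge\frac12\log\kappa-\log4$. For $\gamma=1/n$ and $\kappa\ge\max(n,256)$, the two sides of Theorem 2 agree up to a constant factor.

## 5 Proof of the Theorems

We prove Theorems 1 and 2 here and Theorem 3 in Appendix F.

If no single filter helps, the residual looks white over a window of length about $1/\gamma$. It may still be almost deterministic over longer windows, so a direct perturbation argument would lose powers of $\kappa$. We instead make the competing predictor forget the distant past, at a cost logarithmic in $\kappa$ and without raising its order.

A matrix function has *order $n$* if it can be written as $E_0+zH(I-zF)^{-1}G$ with $F$ a stable $n\times n$ matrix. For a density $S$, put
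$$R_j=\int z^jS,\qquad c_S(\lambda)=\sum_{j\ge0}R_{j+1}\lambda^j.$$

**STEP 1:** We remove the current bank from the problem. The competitor keeps order $n$, however large $V$ is.

**Lemma 2.** *Assume (A1) and let $V$ be a bank. There are a $p\times p$ function $s$, analytic with $\|s\|<1$ on the closed disc, and a continuous positive definite density $S'$ such that:*

*(a) If $|\lambda|<1$ and $\lambda$ is not a mode of $V$, the largest gain over $V$ of a first-order filter with mode $\lambda$ is*
$$\log\Big(1+\frac{(1-|\lambda|^2)\|s(\lambda)\|^2}{1-\|s(\lambda)\|^2}\Big).$$

*(b) $\int S'=I$, $\int\operatorname{tr}S'^{-1}\le4p\kappa$, and $c_{S'}(\lambda)=(I-\lambda s(\lambda))^{-1}s(\lambda)$.*

*(c) $\Gamma_n(V)$ under $S$ is at most $\Gamma_n(\{0\})$ under $S'$.*

**STEP 2:** We shorten the memory of the competitor. The multiplier below is a contraction, so it increases the squared error under no density.

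**Lemma 3.** *Let $E$ be a $p\times p$ function of order $n$, and let $\rho>1$ and $\tau>0$. There is a function $P$ such that $M=PE$ has order $n$, both $P$ and $M$ are analytic on $|z|\le\rho$, with $\|P\|\le1$ and $\|M\|\le1/\tau$ there, and*
$$-\log|\det P(0)|^2\le2n\log\rho+\int\log\det(I+\tau^2EE^*).$$

**STEP 3:** We bound what a filter of low order can extract from a nearly white density. For $h=\sum_jh_jz^j$, write $\|h\|_2^2=\sum_j\|h_j\|_F^2$.

**Lemma 4.** *Let $h$ be a $p\times p$ power series with $\|h\|_2<\infty$ whose block Hankel matrix $[h_{i+j}]_{i,j\ge0}$ has rank at most $n$. For every $p\times p$ polynomial $c$,*
$$\Big|\sum_j\operatorname{tr}(h_jc_j)\Big|^2\le n\,\|h\|_2^2\int_0^12t\max_{|\lambda|=t}\|c(\lambda)\|^2\,dt.$$

Lemmas 3 and 4 combine to give the following.

**Lemma 5.** *Let $S$ be a continuous positive definite density with $\int S=I$ and $\int\operatorname{tr}S^{-1}\le\nu$. Let $0<\gamma\le1/2$, and suppose that*
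$$\|c_S(\lambda)\|^2\le\frac{\gamma}{1-|\lambda|}\qquad\text{for }|\lambda|\le1-\gamma.$$
*Then $\Gamma_n(\{0\})\lesssim n\gamma\log(\nu/\gamma)$.*

We can now prove Theorem 2. Put $\gamma_1=\max(g,\gamma)$. If $\gamma_1>1/200$, then (3) suffices. Otherwise Lemma 2(a) gives
$$(1-|\lambda|)\|s(\lambda)\|^2\le e^{\gamma_1}-1\le2\gamma_1$$
at each point of the net.

Take any $\lambda$ with $d=1-|\lambda|\ge100\gamma_1$. It lies within $\gamma_1$ of a net point. On the segment between them, Cauchy's estimate bounds the derivative of $s$ by $2/d$. Hence
$$\|s(\lambda)\|\le2\sqrt{\gamma_1/d}+2\gamma_1/d\le3\sqrt{\gamma_1/d}\le0.3.$$
By Lemma 2(b), $\|c_{S'}(\lambda)\|^2\le100\gamma_1/d$. Apply Lemma 5 to $S'$, with $\nu=4p\kappa$ and with $100\gamma_1$ in place of $\gamma$. By Lemma 2(c), we obtain $\Gamma_n(V)\lesssim n\gamma_1\log(p\kappa/\gamma)$. This proves Theorem 2.

**STEP 4:** We analyze the iteration. Put $\Delta_j=\mathcal L(\theta_j)-\mathcal L_r^*$, which is nonincreasing in $j$. Since $V_0\subseteq V_j$, Lemma 1 gives $\Delta_j\le\Gamma_r(V_j)$.

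With the mesh of Theorem 1, we have $\log(p\kappa/\gamma)\le(2+\log K_1)\Lambda$. Choose $K_1\ge1$ so that $K(2+\log K_1)\le K_1$. If $g_j$ is the gain found in round $j$, Theorem 2 gives
$$\Delta_j\le\max\{K_1r\Lambda\,g_j,\;\varepsilon\}.$$
Whenever $\Delta_j>\varepsilon$, it follows that
$$\Delta_{j+1}\le\Delta_j-g_j\le\Big(1-\frac1{K_1r\Lambda}\Big)\Delta_j.$$
This proves (b). By (3), $\Delta_0\le r\log\kappa\le\varepsilon e^\Lambda$, which gives (a).

For (c), all the required inner products come from
$$\Big\langle\frac{zI}{1-\lambda z},\frac{zI}{1-\mu z}\Big\rangle=\frac{\sum_{j\ge0}\lambda^jR_j+\sum_{j\ge1}\bar\mu^jR_{-j}}{1-\lambda\bar\mu},$$
and $R_j=0$ for $|j|\ge T$. For fixed $\lambda$, the gain is an increasing function of a generalized Rayleigh quotient in $v$, by (6) below. Each round therefore solves $O(\gamma^{-2})$ eigenvalue problems of size $p$. This proves Theorem 1. $\square$

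The same argument works from any starting bank. Started from $\{0\}$, it returns $V$ with $\Phi(V)\le\Phi(W)+\varepsilon$ for every bank $W$ of order $r$.

## Appendix A: Proof of Lemma 1

(a) Let $\theta\in\mathcal M_r$ have innovation $e$, with covariance $\Sigma_\theta$. Put $\hat u(t)=\mathbb E[u(t)\mid x(t),x(t-1),\dots]$. For some matrix $L$,
$$x(t+1)=Ax(t)+B\hat u(t)+e(t+1),\qquad\hat u(t+1)=Cx(t)+D\hat u(t)+Le(t+1).$$

The transfer function from $e$ to $x$ is outer by Wold's theorem, and it is invertible on the circle because $S_\theta\succ0$. Its determinant is $\det(I-zF)/\det(I-z\mathcal A)$, where $F=D-LB$. Thus $F$ is stable. Using the state $\hat u-Lx$, the inverse transfer function is
$$E=I-z(A+BL)-z^2B(I-zF)^{-1}G,\qquad G=C-LA+FL.$$
Therefore
$$\mathcal L(\theta)=\log\det\Sigma_\theta+\operatorname{tr}\big(\Sigma_\theta^{-1}\langle E,E\rangle\big)\ge p+\log\det\langle E,E\rangle.$$

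If $F$ is invertible, then $z^2(I-zF)^{-1}G=F^{-1}\big(z(I-zF)^{-1}G-zG\big)$. The rows of $I-E$ then lie in $V_0+W$ for a bank $W$ of order $r$, so $\log\det\langle E,E\rangle\ge\Phi(V_0+W)$. If $F$ is singular, replace it in $E$ by $F+tI$ and let $t\to0$.

(b) Extend the rows of $zI$ to a basis of $V=V_0+W$ with real coefficients, and stack this basis into $X$. By invariance, $X/z=G+FX$ with $F,G$ real and $F$ stable. Write $E_V=I-HX$. The matrix $H$ is real because the data are real.

Put $\mathcal A=F+GH$. Then $X/z=\mathcal AX+GE_V$, and $E_V\perp X$. Hence
$$\langle X,X\rangle=\mathcal A\langle X,X\rangle\mathcal A^*+G\Sigma_VG^*.$$
If $v\mathcal A=\lambda v$ with $v\ne0$ and $|\lambda|\ge1$, this identity forces $vG=0$. Then $vF=\lambda v$, contradicting the stability of $F$. So $\mathcal A$ is stable.

Consider $\xi(t+1)=\mathcal A\xi(t)+Ge(t)$, with $e(t)$ i.i.d. $N(0,\Sigma_V)$. The first $p$ coordinates of $\xi(t+1)$ are $x(t)=H\xi(t)+e(t)$, so this system has the form (1). Its spectrum is $E_V^{-1}\Sigma_VE_V^{-*}$. Since $\det E_V=\det(I-z\mathcal A)/\det(I-zF)$, we have $\int\log|\det E_V|=0$. The loss is therefore $\log\det\Sigma_V+p$. $\square$

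## Appendix B: Illustrative Example

For $j\ge0$, $R_j=\beta^{j/n}$ if $n$ divides $j$, and $R_j=0$ otherwise. The construction in Appendix C gives $a=(1-\beta\lambda^n)^{-1}$ and $c=\beta\lambda^{n-1}a$, so $s=\beta\lambda^{n-1}$. With $t=|\lambda|^2$, Lemma 2(a) bounds every first-order gain by
$$\frac{(1-t)t^{n-1}}{1-t^{n-1}}\le\frac1{n-1}.$$
The bank spanned by $z,\dots,z^n$ gains $-\log(1-\beta^2)$, and $1-\beta^2\le4/\sqrt\kappa$.

## Appendix C: Proof of Lemma 2

**A displacement identity.** Let $V^+$ be the sum of $V$ and the constant rows. It contains both $V$ and $z^{-1}V$, each with codimension $p$. Let the rows of $f$ and $b$ be orthonormal bases of $V^+\ominus V$ and $V^+\ominus z^{-1}V$ respectively. We may take $f=\Sigma_V^{-1/2}E_V$. Define
$$a(\lambda)=\sum_{j\ge0}\langle z^jI,b\rangle\lambda^j,\qquad c(\lambda)=\sum_{j\ge0}\langle z^{j+1}I,f\rangle\lambda^j.$$
By (A1) the coefficients decay geometrically, so $a$ and $c$ are analytic on the closed disc. Bessel's inequality gives $\|a\|_2^2\le\int\|Sb^*\|_F^2\le p\kappa\alpha$, and the same bound holds for $c$.

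Fix a stable $F$. For $\phi=\sum_j\phi_j\lambda^j$, write $G\star\phi=\sum_jF^jG\phi_j$. Then $(G\star\phi)\star\psi=G\star(\phi\psi)$. For $X=z(I-zF)^{-1}G$, put
$$U=\langle z^{-1}X,b\rangle=G\star a,\qquad N=\langle X,f\rangle=G\star c,\qquad Q=\operatorname{Gram}(X\mid V^+).$$

We have $\operatorname{Gram}(X\mid V)=Q+NN^*$. Since $z^{-1}X=G+FX$, we also have $\operatorname{Gram}(z^{-1}X\mid z^{-1}V)=FQF^*+UU^*$. Multiplication by $z$ is unitary, so these two matrices are equal:
$$Q-FQF^*=UU^*-NN^*.\tag{4}$$
The gain of $X$ over $V$ is
$$-\log\det\big(I-N^*(Q+NN^*)^\dagger N\big).\tag{5}$$
Since $F$ is stable, (4) determines $Q$. Thus the gain depends only on $(F,U,N)$.

**Part (a).** For $X=zv/(1-\lambda z)$ with $v\ne0$, we have $U=va(\lambda)$ and $N=vc(\lambda)$. If $\lambda$ is not a mode of $V$, then $X\notin V^+$, so $Q>0$. Equations (4) and (5) become
$$(1-|\lambda|^2)Q=|va|^2-|vc|^2,\qquad\text{gain}=\log\big(1+|vc|^2/Q\big).\tag{6}$$
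Hence $aa^*\succ cc^*$ in the open disc, away from the modes.

Let $\lambda$ tend radially to a point $\zeta$ of the circle. By the Poisson integral, $(1-|\lambda|^2)\langle X,X\rangle\to vS(\bar\zeta)v^*$. The projection of $X$ on $V^+$ stays bounded, again by geometric decay of Fourier coefficients. Therefore
$$a(\zeta)a(\zeta)^*-c(\zeta)c(\zeta)^*=S(\bar\zeta)\succ0.\tag{7}$$

So $s=a^{-1}c$ is a strict contraction on the closed disc, outside finitely many interior points. These singularities are removable, and the maximum principle gives $\|s\|<1$ everywhere. Now (a) follows from (6), because $vc=(va)s$ and $va$ ranges over all nonzero rows.

**Part (b).** Put $a'(\lambda)=(I-\lambda s(\lambda))^{-1}$, and for $|\zeta|=1$ define
$$S'(\bar\zeta)=a'(\zeta)+a'(\zeta)^*-I=a'(\zeta)\big(I-s(\zeta)s(\zeta)^*\big)a'(\zeta)^*\succ0.$$
For $j\ge0$, $\int z^jS'$ is the $j$th Taylor coefficient of $a'$. Hence $\int S'=I$ and $c_{S'}=(a'-I)/\lambda=a's$.

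By (7), $S'(\bar\zeta)=(a-\zeta c)^{-1}S(\bar\zeta)(a-\zeta c)^{-*}$. It follows that
$$\int\operatorname{tr}S'^{-1}\le\alpha^{-1}\big(\|a\|_2+\|c\|_2\big)^2\le4p\kappa.$$

**Part (c).** For the density $S'$ and the bank $\{0\}$ we may take $f=b=I$. The functions playing the roles of $a$ and $c$ are then $a'$ and $a's$. Given $(F,G)$, put $G'=U\star(I-\lambda s)$. Then
$$G'\star a'=U,\qquad G'\star(a's)=U\star s=G\star(as)=N.$$
So $(F,G')$ has the same triple $(F,U,N)$ under $S'$ as $(F,G)$ has under $S$, and hence the same gain. $\square$

## Appendix D: Proofs of Lemmas 3 and 4

We use the steady-state Kalman filter in the following form [25, Appendix E].

*Let $\mathsf W(\zeta)=\mathsf D+\zeta\mathsf H(I-\zeta\mathsf F)^{-1}\mathsf B$, with $\mathsf D$ of full row rank. Suppose that $(\mathsf F,\mathsf H)$ is observable and that $(\mathsf F-\mathsf B\mathsf D^\dagger\mathsf H,\;\mathsf B(I-\mathsf D^\dagger\mathsf D))$ is controllable. Then there are $\mathsf L$ and $\Omega\succ0$ such that $\mathsf F-\mathsf L\mathsf H$ is stable and*
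$$\mathsf Y(\zeta)=\big[I-\zeta\mathsf H(I-\zeta(\mathsf F-\mathsf L\mathsf H))^{-1}\mathsf L\big]\mathsf W(\zeta)$$
*satisfies $\mathsf Y\mathsf Y^*=\Omega$ on the unit circle. The matrix $\mathsf F$ need not be stable.*

**Proof of Lemma 3.** Take a minimal realization $E=E_0+zH(I-zF)^{-1}G$. Apply the statement above to $[I,\ \tau E(\rho\zeta)]$, for which
$$\mathsf F=\rho F,\qquad\mathsf H=H,\qquad\mathsf B=[0,\ \tau\rho G],\qquad\mathsf D=[I,\ \tau E_0].$$
The controllability hypothesis holds because $\mathsf B$ maps $\ker\mathsf D$ onto the range of $G$, and feedback through $G$ preserves controllability.

Put $L=\mathsf L/\rho$, $F_L=F-LH$ and $P_0=I-zH(I-zF_L)^{-1}L$. Then $\rho F_L$ is stable, and direct computation gives
$$P_0E=E_0+zH(I-zF_L)^{-1}(G-LE_0),\qquad\det P_0=\frac{\det(I-zF)}{\det(I-zF_L)}.$$
Let $P=\Omega^{-1/2}P_0$. Then $PE$ has order $n$. The function $[P,\ \tau PE]$ is analytic on $|z|\le\rho$ and has orthonormal rows on $|z|=\rho$. The maximum principle gives both norm bounds.

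It remains to bound $-\log|\det P(0)|^2=\log\det\Omega$. Let $\pi(z)$ be the vector of all $p\times p$ minors of $[I,\ \tau E(z)]$, each multiplied by $\det(I-zF)$. Each entry has the form
$$\det\begin{bmatrix}I-zF&-zB_1\\H&D_1\end{bmatrix},$$
so it is a polynomial of degree at most $n$. By the Cauchy–Binet formula,
$$|\pi|^2=|\det(I-zF)|^2\det(I+\tau^2EE^*).$$

Let $m(t)$ be the mean of $\log|\pi|^2$ over $|z|=t$. Since $F$ is stable, $m(1)=\int\log\det(I+\tau^2EE^*)$. On $|z|=\rho$ we have $|\pi|^2=|\det(I-zF_L)|^2\det\Omega$. Since $\rho F_L$ is stable, $m(\rho)=\log\det\Omega$. Finally, $\log|z^n\pi(1/z)|^2$ is subharmonic, so $m(\rho)\le m(1)+2n\log\rho$. $\square$

**Proof of Lemma 4.** For $0<t<1$, let $\mathcal H_t(h)=[t^{i+j}h_{i+j}]_{i,j\ge0}$. This matrix has rank at most $n$. Since $\int_0^12t(k+1)t^{2k}\,dt=1$ for every $k$,
$$\sum_k\operatorname{tr}(h_kc_k)=\int_0^12t\operatorname{tr}\big(\mathcal H_t(h)\mathcal H_t(c)\big)\,dt,\qquad\|h\|_2^2=\int_0^12t\,\|\mathcal H_t(h)\|_F^2\,dt.$$
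The trace has modulus at most $\sqrt n\,\|\mathcal H_t(h)\|_F\,\|\mathcal H_t(c)\|$. The norm of a Hankel operator is at most the supremum of its symbol, so $\|\mathcal H_t(c)\|\le\max_{|\lambda|=t}\|c(\lambda)\|$. The Cauchy–Schwarz inequality completes the proof. $\square$

## Appendix E: Proof of Lemma 5

Put $\Lambda=\log(\nu/\gamma)$, and note that $\nu\ge p$. Fix a bank $W$ of order $n$. Its gain is $g=-\log\det\Sigma_W$.

For a unit row $v$, the Cauchy–Schwarz inequality gives $1=\int vE_Wv^*\le(v\Sigma_Wv^*)^{1/2}\nu^{1/2}$. Thus $\Sigma_W\succeq I/\nu$. Since $I-\Sigma_W$ has rank at most $n$, we get $g\le n\log\nu$. We may therefore assume $\gamma\le10^{-6}$. Put $m=\lfloor10^{-5}/\gamma\rfloor$.

**Smoothing the density.** Let $\omega_j$ equal $1$ for $|j|\le m$, decrease linearly to $0$ at $|j|=2m$, and vanish beyond. These are the coefficients of the de la Vallée Poussin kernel, whose $L^1$ norm is at most $3$. Put $\tilde S=\sum_j\omega_jR_jz^{-j}$ and $\tilde c=c_{\tilde S}$.

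On $|\lambda|=t\le1-1/m$, convolution with the kernel gives $\|\tilde c\|^2\le9\gamma/(1-t)$. The polynomial $\tilde c$ has degree below $2m$. So on the rest of the closed disc,
$$\|\tilde c\|^2\le(1-1/m)^{-4m}\cdot9\gamma m\le2304\,\gamma m\le\tfrac1{16}.$$
Since $\tilde S-I$ is $\bar z\,\tilde c(\bar z)$ plus its adjoint, we conclude that
$$\tilde S\succeq\tfrac12I,\qquad\beta^2:=\int_0^12t\max_{|\lambda|=t}\|\tilde c\|^2\,dt\lesssim\gamma\Lambda.\tag{8}$$

**Shortening the competitor.** Let $E=\Sigma_W^{-1/2}E_W$, so that $\langle E,E\rangle=I$ and $\log|\det E(0)|^2=g$. Apply Lemma 3 with $\tau=\gamma/\nu$ and $\log\rho=10\Lambda/m$. Write $\|\cdot\|_*$ for the nuclear norm. Since $\log(1+x^2)\le x$ for $x\ge0$,
$$\int\log\det(I+\tau^2EE^*)\le\tau\int\|E\|_*\le\tau\int\|ES^{1/2}\|_F\|S^{-1/2}\|_F\le\tau\sqrt{p\nu}\le\gamma.$$
The function $M=PE=\sum_jM_jz^j$ therefore satisfies
$$\log|\det M_0|^2\ge g-\frac{20n\Lambda}m-\gamma,\qquad\operatorname{tr}\langle M,M\rangle\le p,\qquad\|M_j\|\le\frac{\rho^{-j}}\tau.$$

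We have $\|R_j\|\le1$ and $1-1/\rho\ge1/(2m)$. Replacing $S$ by $\tilde S$ thus changes $\operatorname{tr}\langle M,M\rangle$ by at most
$$p\tau^{-2}\sum_{|i-j|>m}\rho^{-i-j}\le8pm^2\tau^{-2}e^{-10\Lambda}\le\gamma.$$
Consequently
$$g\le\frac{20n\Lambda}m+2\gamma+J,\qquad J=\log|\det M_0|^2+p-\operatorname{tr}\langle M,M\rangle_{\tilde S}.\tag{9}$$

**Bounding $J$.** Multiply $M$ on the left by a constant unitary matrix so that the rows of $M_0$ are orthogonal, with squared norms $\mu_i$. Writing $M^{(i)}$ for the rows of $M$,
$$J=\sum_i\Big(\log\mu_i+1-\langle M^{(i)},M^{(i)}\rangle_{\tilde S}\Big).$$
By (8), the $i$th term is at most $\log\mu_i+1-\mu_i/2$, which is negative when $\mu_i>8$. Discard these rows and write the remaining ones as $N_0+zh$. Then $\|N_0\|^2\le8$, and $N_0^*h$ has Hankel rank at most $n$.

Using $\log\mu+1-\mu\le0$, followed by (8) and Lemma 4, we obtain
$$J\le2\Big|\sum_j\operatorname{tr}(N_0^*h_j\tilde c_j)\Big|-\tfrac12\|h\|_2^2\le2\sqrt{8n}\,\beta\|h\|_2-\tfrac12\|h\|_2^2\le16n\beta^2.$$
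Since $1/m\lesssim\gamma$, equations (8) and (9) give $g\lesssim n\gamma\Lambda$. $\square$

## Appendix F: Proof of Theorem 3

Put $n=p+r$, $\Lambda=\log(\kappa_0T/\delta)$ and $\vartheta=e^{-1/T}$. Let $y$ be either $x$ or $x$ with one coordinate deleted. Denote its dimension by $q$, its innovation by $e$, and the covariance of $e$ by $\Sigma$.

**Estimating the innovations.** We append two impulse series, which absorb the two ends of the record:
$$\mathcal U(z)=\begin{bmatrix}\sum_{t=1}^Ty(t)(\vartheta z)^t\\1\\(\vartheta z)^{T+1}\end{bmatrix},\qquad S=\mathcal U\mathcal U^*+\alpha I,\qquad\alpha=e^{-K_0\Lambda}.$$
Here $K_0$ is a large absolute constant. Run the algorithm from $\{0\}$ with target order $n$ and accuracy $1/T$, and call the resulting bank $V$.

Let $\hat E$ consist of the first $q$ rows of $E_V$, minus their projections on the last two rows. Let $\hat e(t)$ be $\vartheta^{-t}$ times the coefficient of $z^t$ in $\hat E\,\mathcal U$.

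**Lemma 6.** *With probability at least $1-\delta/T$,*
$$\sum_{t=1}^T\big|\Sigma^{-1/2}(\hat e(t)-e(t))\big|^2\lesssim np\Lambda^4.$$

*Proof.* Let $\xi(t)$ be the conditional mean of the full state given $y(t-1),y(t-2),\dots$. Then
$$\xi(t+1)=\mathcal A\xi(t)+Le(t),\qquad y(t)=H\xi(t)+e(t),$$
and $\mathcal A-LH$ is stable by the argument of Appendix A. The spectral factor $\Xi=(I+zH(I-z\mathcal A)^{-1}L)\Sigma^{1/2}$ and its inverse are bounded by $\sqrt{\kappa_0}$ on the disc.

Put $f_t=H(I-z\mathcal A)^{-1}\xi(t)$, and define vectors in $\mathbb R^{q+2}$ by
$$v_0=(0,1,0),\qquad v_t=\big(T^{-1/2}\Sigma^{-1/2}e(t),0,0\big)\ \ (1\le t\le T),\qquad v_{T+1}=(0,0,1).$$
Let $\mathcal V=\sum_tv_t(\vartheta z)^t$. Run the system with its innovations switched off after time $T$, and subtract the outputs after time $T$. This gives $\mathcal U=\Theta\mathcal V$, where $\Theta(z)$ is
$$\begin{bmatrix}\sqrt T\,\Xi&zf_1&-f_{T+1}\\0&1&0\\0&0&1\end{bmatrix}$$
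evaluated at $\vartheta z$. Both $\Theta$ and $\Psi=\Theta^{-1}$ have order $n$, with state matrices $\vartheta\mathcal A$ and $\vartheta(\mathcal A-LH)$.

Each $H\mathcal A^j\xi(t)$ is a conditional mean of $y(t+j)$. Hence $\mathbb E\sup_{|z|\le1}|f_t(\vartheta z)|\le2T\sqrt{p\kappa_0}$. By Markov's inequality, $\Theta$ and $\Psi$ are bounded by $e^{O(\Lambda)}$ with probability at least $1-\delta/(2T)$. We work on this event and on the event of Lemma 7 below. Choose $K_0$ so that $\alpha\sup\|\Psi\|^2\le1/T$. Then $S$ has dynamic range $e^{O(\Lambda)}$, so $V$ has order $O(n\Lambda^2)$.

Consider the whitened density
$$S_0=\Psi S\Psi^*=\mathcal V\mathcal V^*+\alpha\Psi\Psi^*.$$
By Lemma 7, the eigenvalues of $\int S_0=\langle\Psi,\Psi\rangle$ lie between two positive absolute constants. Moreover, $\|c_{S_0}(\lambda)\|^2\lesssim p\Lambda/(Td)$ whenever $d=1-|\lambda|\ge p\Lambda/T$, since the ridge adds at most $1/(Td)$ to $\|c_{S_0}(\lambda)\|$. Normalize $S_0$ and apply Lemma 5. Under $S_0$, every bank of order $O(n\Lambda^2)$ then has gain at most
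$$\epsilon=O(np\Lambda^4/T).$$
We may assume $\epsilon\ge1/T$, and $\epsilon$ is small if $K_2$ is large.

Let $W$ be a bank of order $n$ containing the rows of $\Psi-\Psi(0)$, and put $Z=V+W$. The map $f\mapsto f\Theta$ is an isometry from the inner product of $S$ to that of $S_0$. It sends $\Psi$ to $I$, and it sends $Z$ into a bank of order $O(n\Lambda^2)$. So if $\Psi^\circ$ is $\Psi$ minus its projection on $Z$, then
$$\log\det\langle\Psi,\Psi\rangle\le\log\det\langle\Psi^\circ,\Psi^\circ\rangle+\epsilon.$$
For $\hat\Psi=\Psi(0)E_V$, the guarantee $\Phi(V)\le\Phi(W)+1/T$ gives
$$\log\det\langle\hat\Psi,\hat\Psi\rangle\le\log\det\langle\Psi,\Psi\rangle+1/T.$$

The rows of $\Psi-\Psi^\circ$ and $\hat\Psi-\Psi^\circ$ lie in $Z$, which is orthogonal to $\Psi^\circ$. Apply Pythagoras' theorem and the inequality $\operatorname{tr}Y\le\det(I+Y)-1$ for $Y\succeq0$. Both differences then have squared norm $O(\epsilon)$, and so
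$$\operatorname{tr}\langle\hat\Psi-\Psi,\hat\Psi-\Psi\rangle\lesssim\epsilon.$$

Use subscripts $1$ and $2$ for the first $q$ rows and the last two rows. The matrix $\Psi(0)$ is block upper triangular, with diagonal blocks $(T\Sigma)^{-1/2}$ and $I$. Thus $(T\Sigma)^{-1/2}\hat E$ equals $\hat\Psi_1$ minus its projection on $\hat\Psi_2$. Only the ridge contributes to $\langle\Psi_1,\Psi_2\rangle$, so this block has norm at most $1/T$. The projection therefore has squared norm $O(\epsilon)$, and so does $(T\Sigma)^{-1/2}\hat E-\Psi_1$.

Finally, $S\succeq\mathcal U\mathcal U^*$, $\Psi\mathcal U=\mathcal V$, and $\vartheta^t\ge1/e$ for $t\le T$. Parseval's identity gives the claim. $\square$

**Estimating the graph.** Apply Lemma 6 to $x$ and to its $p$ deletions. Viewing each series as a vector in $\mathbb R^T$, set
$$\hat g_{ij}=\big|\hat e_i^{(j)}-\hat e_i\big|^2\Big/\big|\hat e_i^{(j)}\big|^2.$$

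Let $\sigma^2=\operatorname{Var}(e_i^{(j)})\ge\operatorname{Var}(e_i)$. The difference $e_i^{(j)}(t)-e_i(t)$ depends only on the past of $x$. It is therefore orthogonal to $e_i(t)$ and has variance $\sigma^2g_{ij}$. Both series are white, so the covariance matrix of their difference has norm at most $4\sigma^2$.

By Gaussian concentration, with probability at least $1-\delta/2$ and for all $i\ne j$,
$$\big|e_i^{(j)}-e_i\big|=\sigma\sqrt{Tg_{ij}}+O(\sigma\sqrt\Lambda),\qquad\big|e_i^{(j)}\big|=\sigma\sqrt T+O(\sigma\sqrt\Lambda).$$
By Lemma 6, replacing the innovations by their estimates changes each norm by $O(\sigma\sqrt{np\Lambda^4})$, except with probability $(p+1)\delta/T\le\delta/2$. Taking the ratio proves Theorem 3. $\square$

## Appendix G: Concentration Results

**Lemma 7.** *In the setting of Appendix F, the following holds with probability at least $1-\delta/(2T)$. The eigenvalues of $\int\mathcal V\mathcal V^*$ lie between two positive absolute constants, and*
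$$\|c_{\mathcal V\mathcal V^*}(\lambda)\|^2\lesssim\frac{p\Lambda}{Td}\qquad\text{whenever }d=1-|\lambda|\ge\frac{p\Lambda}T.$$

*Proof.* Let $Y$ be the matrix with rows $v_0^\top,\dots,v_{T+1}^\top$. Its random block is a $T\times q$ standard Gaussian matrix divided by $\sqrt T$. Since $T$ is at least a large multiple of $p\Lambda$, the singular values of $Y$ lie in $[1/2,2]$, except with probability $\delta/(4T)$. The weights $\vartheta^{2t}$ lie in $[e^{-4},1]$, which proves the first claim.

We have $c_{\mathcal V\mathcal V^*}(\lambda)=Y^\top J_\lambda Y$, where
$$J_\lambda[t,t']=\vartheta^{t+t'}\lambda^{t'-t-1}\mathbf 1\{t'>t\}.$$
This matrix has zero diagonal and operator norm at most $1/d$. Each of its rows and columns has squared norm at most $1/d$. We bound the blocks of $Y^\top J_\lambda Y$ at a fixed $\lambda$, tested against fixed real unit vectors.

- *Gaussian block.* This is a centered quadratic form. By the Hanson–Wright inequality [26], it is $O\big(\sqrt{\ell/(Td)}+\ell/(Td)\big)$, except with probability $O(e^{-\ell})$.
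- *Mixed blocks.* These are Gaussian with variance at most $1/(Td)$, so they satisfy the same bound.
- *Impulse block.* Its only nonzero entry has modulus at most $e^{-dT}\le(Td)^{-1/2}$.

Take $\ell$ to be a large multiple of $p\Lambda$. A union bound then covers $1/4$-nets of the unit spheres and a $T^{-3}$-net of the values of $\lambda$. The estimate $\|J_\lambda-J_\mu\|\le(T+2)^2|\lambda-\mu|$ extends the bound to all $\lambda$ in the stated range. $\square$
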